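# The Limits of Log-Concave Priors in Minimax-Bayes Bernoulli Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax-Bayes approach seeks robust policies by letting nature choose the prior, in practice from a parametric family. We determine the cost of this restriction for Bernoulli bandits with $K$ arms and horizon $T\ge 2K$, or discount factor $1-1/T$. Let nature mix $M\le K$ priors that are log-concave in the log-odds, with arbitrary dependence between arms. The largest Bayesian regret it can force is of order
$$\sqrt{\frac{KT}{\log(2K/M)}}+K\log\frac TK ,$$
whereas the minimax regret is of order $\sqrt{KT}$. For long horizons, the two sides of the minimax theorem over Beta-product priors therefore differ by a factor of order $\sqrt{\log K}$, and reducing this factor to a constant takes $\Omega(K)$ mixture components. We also show that, for fixed $K$ and discount factor tending to one, every Gittins policy for a nearly worst-case Beta-product prior has worst-case regret linear in $T$. For the uniform prior it is sublinear.

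## 1 Introduction

A Bayesian agent with no reason to prefer one prior can let an adversary choose it. Buening, Dimitrakakis, Eriksson, Grover and Jorge (2023) develop this idea for reinforcement learning as a game whose payoff is the Bayesian regret. They prove that the game has a value for a finite set of Markov decision processes (MDPs), so that the worst-case prior certifies the minimax regret. For infinite sets of environments they optimise numerically over conjugate priors: Beta products for bandits and Dirichlet products for MDPs. They ask whether the game still has a value for such families.

Exact equality is more than the method needs. It would remain useful if the hardest conjugate prior were within a constant factor of the hardest prior, or if this could be arranged by adding correlations or a few mixture components. One might also hope that the best response to the hardest conjugate prior is robust. We show that all three hopes fail for Bernoulli bandits.

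**Contributions.** (a) We find, up to absolute constants, the largest Bayesian regret that a mixture of $M\le K$ log-concave priors can force, for all $T\ge2K$ (Theorem 1). The upper bound improves the prior-free rate $\sqrt{KT}$ uniformly over this class when $K/M$ and $T/K$ are large. (b) We deduce the order of the duality gap for Beta products, and a linear lower bound on the number of components needed to close it (Corollary 1). (c) In the discounted problem with fixed $K$ and large $T$, we prove that Gittins policies for nearly worst-case Beta products have linear regret, unlike those for the uniform prior (Theorem 2).

Section 2 gives the setting and Section 3 collects bounds on the regret. Section 4 states the main theorem and proves its lower bound. Section 5 gives the policy that proves the upper bound. Section 6 treats Gittins policies, and Section 7 discusses related work.

## 2 Setting

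There are $K\ge2$ arms with Bernoulli rewards of means $\theta\in[0,1]^K$, and $T\ge2K$ is an integer. We write $\theta^*=\max_i\theta_i$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 2.1 Policies and regret

A policy $\pi$ chooses an arm $a_t$ in each round, and may be randomised and history-dependent. Its *regret* is
$$R(\pi,\theta)=\mathbb E_\theta^\pi\sum_{t\ge1}c_t(\theta^*-\theta_{a_t}).$$
In the finite-horizon problem $c_t=\mathbf 1\{t\le T\}$. In the discounted problem $c_t=\gamma^{t-1}$ with $\gamma=1-1/T$. In both cases $c_t\le1$ and $\sum_tc_t=T$. Statements apply to both problems unless we say otherwise.

We draw all rewards in advance, independently given $\theta$. Let $S_i(n)$ be the sum of the first $n$ rewards of arm $i$, and let $N_i$ be its total number of pulls.

### 2.2 Beliefs

The *Bayesian regret* under a prior $\beta$ is $L(\pi,\beta)=\int R(\pi,\theta)\,d\beta(\theta)$. We write $L^*(\beta)=\inf_\pi L(\pi,\beta)$.

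Let $\sigma(x)=1/(1+e^{-x})$, so that
$$\sigma'\le\tfrac14,\qquad \sigma'(x+u)\le e^{|u|}\sigma'(x).\tag{1}$$
The log-odds of the arms are $w_i=\sigma^{-1}(\theta_i)$, and $w^*=\max_iw_i$.

**Definition 1.** A prior is *log-concave* if $w$ has a log-concave density on $\mathbb R^K$. The set $\mathcal B_M$ consists of the mixtures of at most $M$ log-concave priors. The set $\mathcal B_{\rm Beta}$ consists of the products $\prod_i\mathrm{Beta}(a_i,b_i)$ with $a_i,b_i>0$.

Under $\mathrm{Beta}(a,b)$ the log-odds have density proportional to $e^{aw}(1+e^w)^{-a-b}$. Hence $\mathcal B_{\rm Beta}\subset\mathcal B_1$, including parameters below one. Every nondegenerate Gaussian prior on $w$ also lies in $\mathcal B_1$.

The bandit can be written as an MDP in which each action leads from a decision state to a success or a failure state, and then back. The Dirichlet products on its $K$ unknown transitions are exactly $\mathcal B_{\rm Beta}$.

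**Fact 1.** For $\mathcal B=\mathcal B_{\rm Beta}$ and for $\mathcal B=\mathcal B_M$,
$$\inf_\pi\sup_{\beta\in\mathcal B}L(\pi,\beta)=\inf_\pi\sup_\theta R(\pi,\theta)\asymp\sqrt{KT}.$$

The equality holds because $R(\pi,\cdot)$ is continuous and Beta products approximate every point mass. The finite-horizon lower bound is due to Auer et al. (2002). Like every finite-horizon lower bound, it carries over to the discounted problem, since $\gamma^{t-1}\ge1/e$ for $t\le T$. The upper bound (Audibert and Bubeck, 2009) also follows from Lemma 2 below.

## 3 Properties of the regret

Our upper bounds compare the arms with a random *level* $\ell\in\mathbb R$. For any such level,
$$\sum_tc_t(\theta^*-\theta_{a_t})\le T\big(\theta^*-\sigma(\ell)\big)+\sum_iN_i\big(\sigma(\ell)-\theta_i\big)^+ ,\tag{2}$$
where $\infty\cdot0=0$. We call the $i$th term of the last sum the *cost* of arm $i$.

For $h>0$ define the index
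$$V_i^h(n)=\sigma^{-1}\Big(\frac{S_i(n)+h}{n}\Big),$$
which is $+\infty$ when $S_i(n)+h\ge n$. Let $\tau_i^h(\ell)=\inf\{n:V_i^h(n)<\ell\}$. Let $Z_i^h$ and $\bar Z_i^h$ be the least nonnegative numbers such that, for all $n$,
$$S_i(n)+h\ge n\sigma(w_i-Z_i^h),\qquad S_i(n)-h\le n\sigma(w_i+\bar Z_i^h).$$
Thus $V_i^h(n)\ge w_i-Z_i^h$ for all $n$. As $h$ grows, $V_i^h$ increases and $Z_i^h$ decreases.

**Lemma 1.** Fix $w_i\in\mathbb R$, $z\ge0$ and $\ell>w_i$, and let $u=\min\{1,(\ell-w_i)/2\}$. Then:

- (a) $\mathbb P(Z_i^h>z)\le e^{-hz}$ and $\mathbb P(\bar Z_i^h>z)\le e^{-hz}$.
- (b) $(\sigma(\ell)-\theta_i)\,\mathbb E\,\tau_i^h(\ell)\le h+1$.
- (c) $(\sigma(\ell)-\theta_i)\,\mathbb E\,\tau_i^h(\ell-u)\le4(h+1)$.

*Proof.* (a) A reward $X$ satisfies $\log\mathbb Ee^{-zX}=-\int_{w_i-z}^{w_i}\sigma\le-z\sigma(w_i-z)$. So $\exp\{z(n\sigma(w_i-z)-S_i(n))\}$ is a supermartingale, and Ville's inequality gives the first bound. Exchanging successes and failures gives the second.

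(b) The walk $n\sigma(\ell)-S_i(n)$ has drift $\sigma(\ell)-\theta_i$, and it is at most $h+1$ up to and including time $\tau_i^h(\ell)$. Apply Wald's identity at $n\wedge\tau_i^h(\ell)$ and let $n\to\infty$.

(c) By (1) and $\ell-2u\ge w_i$, we have $\sigma(\ell)-\sigma(\ell-u)\le e\,(\sigma(\ell-u)-\theta_i)$. Apply (b) at level $\ell-u$ and use $1+e<4$. ∎

**Lemma 2.** For $h>1$, a policy that always pulls an arm with the largest current index $V_i^h$ satisfies
$$R(\pi,\theta)\le T\min\Big\{\frac1{4h},\frac{1-\theta^*}{h-1}\Big\}+K(h+1).$$

*Proof.* By continuity, assume $\theta\in(0,1)^K$. Let $Z=Z_j^h$ for a best arm $j$, and put $\ell=w^*-Z$. Then $N_i\le\tau_i^h(\ell)$, and $\ell$ depends only on the rewards of arm $j$, whose cost is zero. By Lemma 1(b), every expected cost is at most $h+1$. Moreover,
$$\theta^*-\sigma(\ell)\le\min\{Z/4,\ (1-\theta^*)(e^Z-1)\}.$$
Conclude with Lemma 1(a) and (2). ∎

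For lower bounds we use a standard two-point argument on each arm. Write $\theta_{-i}$ for the other means and $\theta^*_{-i}$ for their maximum. In the finite-horizon problem let
$$R_i(\pi,\theta)=\mathbb E_\theta^\pi\big[N_i(\theta^*_{-i}-\theta_i)^++(T-N_i)(\theta_i-\theta^*_{-i})^+\big].$$
Each of the two terms, summed over $i$, is at most the regret. Hence $R\ge\frac12\sum_iR_i$.

**Lemma 3.** Suppose that $\beta\ge\nu\otimes(P_0+P_1)$, where $\nu$ is a measure on $\theta_{-i}$ of mass $|\nu|$, and $P_0,P_1$ are measures on $\theta_i$ of masses $p_0,p_1>0$. Let $n_0\le T/2$ be a nonnegative integer. Suppose that, for almost all $(\theta_{-i},x,y)$ under $\nu\otimes P_0\otimes P_1$:

- $x+\Delta_0\le\theta_{-i}^*\le y-\Delta_1$, where $\Delta_0,\Delta_1>0$;
- a randomised test on $n_0$ Bernoulli samples that accepts with probability at least $1/2$ under mean $x$ accepts with probability at least $\rho$ under mean $y$.

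Then every policy satisfies
$$\int R_i\,d\beta\ge\frac{|\nu|}2\min\{p_0(n_0+1)\Delta_0,\ p_1\rho T\Delta_1\}.$$

*Proof.* Fix $(\theta_{-i},x,y)$. The event $\{N_i\le n_0\}$ depends on arm $i$ only through its first $n_0$ rewards. If its probability under $x$ is below $1/2$, then $R_i\ge(n_0+1)\Delta_0/2$ at $x$. Otherwise $R_i\ge\rho T\Delta_1/2$ at $y$. Weight the two values of $R_i$ by $p_0$ and $p_1$, and integrate against $\nu\otimes(P_0/p_0)\otimes(P_1/p_1)$. ∎

## 4 Minimax theorems

**Theorem 1.** For all $K\ge2$, $T\ge2K$ and $1\le M\le K$,
$$\sup_{\beta\in\mathcal B_M}L^*(\beta)\asymp\sqrt{\frac{KT}{\log(2K/M)}}+K\log\frac TK .$$
For $M=1$ this order is attained by at least one of $\mathrm{Beta}(T/K,T/K)^{\otimes K}$ and $\mathrm{Beta}(1/K,1)^{\otimes K}$.

**Corollary 1.** (a) For $\mathcal B=\mathcal B_{\rm Beta}$ and for $\mathcal B=\mathcal B_1$,
$$\frac{\inf_\pi\sup_{\beta\in\mathcal B}L(\pi,\beta)}{\sup_{\beta\in\mathcal B}\inf_\pi L(\pi,\beta)}\asymp\min\Big\{\sqrt{\log K},\ \frac{\sqrt{T/K}}{\log(T/K)}\Big\}.$$
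(b) For every $c>0$ there are $c',C>0$ with the following property. If $T\ge CK$ and some $\beta\in\mathcal B_M$ has $L^*(\beta)\ge c\sqrt{KT}$, then $M\ge c'K$.

*Proof.* Part (a) combines Fact 1 with Theorem 1. For (b), we may assume $M\le K$. Choose $C$ so that the second term of the upper bound contributes at most $c\sqrt{KT}/2$. Then $\log(2K/M)\lesssim c^{-2}$. ∎

*Proof of the lower bound in Theorem 1.* It suffices to treat the finite-horizon problem, and to obtain each term separately.

*The logarithmic term.* Take $\beta=\mathrm{Beta}(1/K,1)^{\otimes K}$, so that $\mathbb P(\theta_i\le x)=x^{1/K}$. Let $P_0$ and $P_1$ be the restrictions of the marginal to $[0,\frac18]$ and $[\frac58,\frac34]$. Let $\nu$ be the law of $\theta_{-i}$ restricted to $\theta^*_{-i}\in[\frac14,\frac12]$. Then
$$p_0\ge\tfrac13,\qquad p_1\ge\tfrac1{8K},\qquad|\nu|\ge\tfrac15,\qquad\Delta_0=\Delta_1=\tfrac18 .$$
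Put $n_0=\lfloor\frac12\log_4(T/K)\rfloor$. Under a mean in $[\frac58,\frac34]$, every sequence of $n_0$ rewards has probability at least $4^{-n_0}$. We may therefore take $\rho=\frac12\sqrt{K/T}$. Lemma 3, summed over the arms, gives $L^*(\beta)\gtrsim K\log(T/K)$.

*The square-root term.* Since $\mathcal B_M$ increases with $M$, we may assume $M\le K/2$. Put $k=\lfloor K/M\rfloor\ge2$, $s=T/K$ and $\Lambda=\log(8k)$. We may also assume $s\ge2\Lambda$, since otherwise $\sqrt{KT/\Lambda}\lesssim K$.

Let $F$ be the law of the log-odds under $\mathrm{Beta}(s,s)$. Its density $e^{-\psi}$ is symmetric, with $\psi'(x)=s\tanh(x/2)$ and $0\le\psi''\le s/2$. Define $0<u_1<\dots<u_4$ by $F(u_j,\infty)=2^{-j}/k$.

By convexity, the hazard rate of $F$ at $x\in[0,2]$ is at least $\psi'(x)\ge sx/3$. So $F(x,\infty)\le\frac12e^{-sx^2/6}$ on this interval, and $u_4\le\sqrt{6\Lambda/s}<2$. At $x\in[0,u_4]$, the reciprocal of the hazard rate is at least
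$$\int_0^\infty e^{-sxt/2-st^2/4}\,dt\gtrsim(s\Lambda)^{-1/2}.$$
The hazard rate integrates to $\log k$ over $[0,u_1]$ and to $\log2$ over $[u_2,u_3]$. Hence
$$u_1\gtrsim\sqrt{\Lambda/s},\qquad u_3-u_2\gtrsim(s\Lambda)^{-1/2}.\tag{3}$$

Choose $M$ disjoint blocks of $k$ arms, and let $\tilde F$ be $F$ conditioned on $(-\infty,u_2]$. In component $m$ the arms are independent, with law $F$ in block $m$ and law $\tilde F$ elsewhere. Let $\beta\in\mathcal B_M$ be the uniform mixture of these components. For $M=1$ it is $\mathrm{Beta}(s,s)^{\otimes K}$.

Fix an arm $i$ in a block. On the set where $w_j\le u_2$ for all $j\ne i$, the prior equals
$$\big(1-\tfrac1{4k}\big)^{k-1}\,\tilde F^{\otimes(K-1)}\otimes\big(F|_{(-\infty,u_2]}+M^{-1}F|_{(u_2,\infty)}\big).$$
Working in log-odds, take $P_0=F|_{[-u_1,0]}$ and $P_1=M^{-1}F|_{[u_3,u_4]}$. Let $\nu$ be $\frac34\tilde F^{\otimes(K-1)}$ restricted to $\max_{j\ne i}w_j\ge u_1$. Then
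$$p_0\ge\tfrac14,\qquad p_1\ge\tfrac1{16K},\qquad|\nu|\ge\tfrac34(1-e^{-1/8}).$$
As $\sigma'\ge1/10$ on $[-2,2]$, we may take $\Delta_0=u_1/10$ and $\Delta_1=(u_3-u_2)/10$.

The divergence between the two reward laws is at most $(2u_4)^2/8\le3\Lambda/s$. With $n_0=\lfloor s/(24\Lambda)\rfloor$, Pinsker's inequality allows $\rho=1/4$. Lemma 3 and (3) now give $\int R_i\,d\beta\gtrsim\sqrt{s/\Lambda}$. Summing over the $Mk\ge K/2$ arms in blocks gives $L^*(\beta)\gtrsim\sqrt{KT/\Lambda}$. ∎

**Remark 1.** Independence alone costs nature only a constant factor. Let $\Delta=\frac14\sqrt{K/T}$. Give each arm, independently, mean $\frac12-\Delta$, $\frac12$ or $\frac12+\Delta$, with probabilities $1-\frac1K$, $\frac1{2K}$ and $\frac1{2K}$. Lemma 3, with $\theta_{-i}^*=\frac12$, $n_0=\lfloor T/(8K)\rfloor$ and $\rho=\frac14$, gives $L^*\gtrsim\sqrt{KT}$.

**Open questions.** The components in our lower bound for $M>1$ are truncated. Mixtures of untruncated Beta products obey the same upper bound, but we have not determined their exact order for all $M$. We have also not extended the upper bound to general MDPs.

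## 5 An algorithm for log-concave mixtures

We now prove the upper bound in Theorem 1. In Lemma 2, accuracy $1/H$ costs about $H$ per arm. Our policy reaches the same accuracy at an average cost of about $H/\log(K/M)+\log H$.

The saving comes from a dichotomy. Under a log-concave prior, an arm that is rarely optimal either wins by a very small margin or is usually far below the best arm. In the first case it is harmless to overlook, and in the second it is cheap to test.

### 5.1 Tails of log-concave priors

Fix a nonempty set $A$ of arms. For $i\notin A$ and $J\supseteq A$, let
$$G_{i,J}(x)=\mathbb P\Big(w_i-\max_{j\in J\setminus\{i\}}w_j>x\Big),\qquad p_i=G_{i,A}(0)+\frac1K .$$

**Lemma 4.** Under a log-concave prior, each $i\notin A$ has a rate $\kappa_i\in[0,\infty)$ such that, for all $x,y>0$ and all $J\supseteq A$:

- (a) $\mathbb P(w^*-w_i<x)\le p_ie^{\kappa_ix}$.
- (b) $G_{i,J}(y)\le G_{i,J}(0)e^{-\kappa_iy}$.

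*Proof.* Set $\kappa_i=\sup_{x>0}x^{-1}\log(G_{i,[K]}(-x)/p_i)$. This is finite because $G_{i,[K]}$ is continuous and $G_{i,[K]}(0)<p_i$. Letting $x\to\infty$ shows that it is nonnegative. Part (a) holds by definition.

The set of $(w,x)$ that defines $G_{i,J}$ is convex. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $G_{i,J}$ is log-concave. If $G_{i,J}(y)>0$, then for every $x>0$,
$$\frac1y\log\frac{G_{i,J}(y)}{G_{i,J}(0)}\le\frac1x\log\frac{G_{i,J}(0)}{G_{i,J}(-x)}\le\frac1x\log\frac{p_i}{G_{i,[K]}(-x)}.$$
Taking the infimum over $x$ gives (b). ∎

### 5.2 The policy

Let $\beta=\sum_{m=1}^M\alpha_m\beta_m$ with each $\beta_m$ log-concave. In this section $k=K/M$ and $\Lambda=\log k$. If $\Lambda<9$, the upper bound follows from Lemma 2 with $h=\sqrt{T/K}$. If $T<9K$, it follows from $R\le T$. Otherwise set
$$H=\min\Big\{\frac TK,\sqrt{\frac{\Lambda T}K}\Big\},\qquad h=\max\Big\{\frac H\Lambda,\,4\log H\Big\},\qquad q=\frac Hh,$$
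$$g=\Lambda H,\qquad d_0=\frac{\sqrt q}H,\qquad\varphi=k^{-1/8},\qquad r=\lceil\sqrt k\rceil .$$
Then $H\ge9$, $1\le q\le\Lambda$ and $1/H\le d_0\le1$.

*Anchors.* For a uniformly random set of $n=\lceil\varphi K\rceil$ arms, the expected number of arms better than all its members is $(K-n)/(n+1)\le1/\varphi$. We can therefore fix a set $A$ of this size such that
$$\sum_m\alpha_m\sum_{i\notin A}p_i^m\le2k^{1/8}.\tag{4}$$
Here $p_i^m$ and $\kappa_i^m$ denote the quantities of Lemma 4 under $\beta_m$. We call the members of $A$ *anchors*.

*Bonuses.* Let $I_m=\{i\notin A:\kappa_i^m\le\Lambda/(20d_0)\}$. Put $d_i^m=\min\{1,\Lambda/(20\kappa_i^m)\}$ for $i\in I_m$, and $d_i^m=0$ otherwise. For $i\in I_m$,
$$d_0\le d_i^m\le1,\qquad\kappa_i^md_i^m\le\Lambda/20,\qquad\kappa_i^m\le g/20.\tag{5}$$

Component $m$ predicts that most arms $i$ lie several multiples of $d_i^m$ below the best arm. Acting on the prediction of a wrong component could be expensive, so the policy checks each prediction on a random sample of arms.

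> **Algorithm 1.** Make each arm outside $A$ a *sentinel*, independently with probability $\varphi$. Call the remaining arms outside $A$ *ordinary*. In each round, with all indices evaluated at the current numbers of pulls:
>
> 1. For each $m$, let $Q_m$ be the $r$th largest of the scores $V_j^g+3d_j^m$ over sentinels $j\in I_m$. If there are fewer than $r$ such sentinels, let $Q_m=-\infty$.
> 2. Each anchor bids $V_i^H$, each sentinel bids $V_i^{500g}$, and each ordinary arm bids $V_i^h$.
> 3. For each $m$, each ordinary arm $i\in I_m$ also bids $\min\{V_i^H,V_i^h+d_i^m\}$, provided this is at least $Q_m$.
> 4. Pull an arm with the highest bid.

### 5.3 Regret guarantee

Draw the component $m$ first and then $w\sim\beta_m$. We omit the superscript for this true component. Put $Z_i=Z_i^H$ for anchors and $Z_i=\max\{Z_i^H,Z_i^h-d_i\}$ for all other arms. Define
$$\ell_0=\max_i(w_i-Z_i^h),\qquad\ell_1=\max_i(w_i-Z_i),$$
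so that $\ell_0\le\ell_1\le w^*$.

**Lemma 5.** For $0<y\le1$, we have $\mathbb P(w^*-\ell_1>y)\lesssim(Hy)^{-4}$.

*Proof.* Condition on $m$. We may assume $y\ge2/H$. Let
$$J=A\cup\{i\notin A:Z_i^h\le d_i+1/H\},$$
and let $j^*$ be the best arm in $J$. If $w^*-\ell_1>y$, then $Z_{j^*}^H>y/2$ or $w^*-w_{j^*}>y/2$.

Given $w$, the event $\{j^*=j\}$ is the intersection of $\{j\in J\}$ with an event that depends only on other arms. The event $\{j\in J\}$ is increasing in the rewards of arm $j$, and $\{Z_j^H>y/2\}$ is decreasing. Such events are nonpositively correlated under a product measure (Harris, 1960). So Lemma 1(a) gives $\mathbb P(Z_{j^*}^H>y/2)\le e^{-Hy/2}\lesssim(Hy)^{-4}$.

Given $w$, the arms $i\notin A$ belong to $J$ independently, with probabilities at least $\rho_i=1-e^{-h(d_i+1/H)}$. To bound the second event we may therefore replace $J$ by a set $J'\supseteq A$ that is independent of $w$ and contains each $i\notin A$ independently with probability $\rho_i$. Note that $G_{i,J'}$ does not depend on whether $i\in J'$. A union bound and Lemma 4(b) give
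$$\mathbb P(w^*-w_{j^*}>y/2)\le\sum_{i\notin A}(1-\rho_i)\,e^{-\kappa_iy/2}\,\mathbb E\,G_{i,J'}(0).$$
The number $\rho_i\,\mathbb E\,G_{i,J'}(0)$ is the probability that $i$ is the best arm of $J'$, so these numbers sum to at most one. It remains to bound, for every $i\notin A$,
$$\frac{1-\rho_i}{\rho_i}\,e^{-\kappa_iy/2}=\frac{e^{-\kappa_iy/2}}{e^{h(d_i+1/H)}-1}.$$
We use $e^{-x}\lesssim x^{-4}$ and $\Lambda\ge q$.

- If $d_i=0$, then $\kappa_i\ge H\sqrt q/20$ and the denominator is at least $1/q$. The ratio is $\lesssim q(H\sqrt q\,y)^{-4}\le(Hy)^{-4}$.
- If $0<d_i<1$, then $\kappa_i\ge H/(20hd_i)$. The ratio is $\lesssim(Hy)^{-4}(hd_i)^4/(e^{hd_i}-1)\lesssim(Hy)^{-4}$.
- If $d_i=1$, the ratio is at most $1/(H^4-1)\lesssim(Hy)^{-4}$. ∎

Call $j\in I_m$ *near* if $w^*-w_j<5d_j+\bar Z_j^g$. Let $\mathcal E$ be the event that $w^*-\ell_1\le d_0$ and fewer than $r$ arms are near. We use the level $\ell=\ell_1$ on $\mathcal E$, and $\ell=\ell_0$ otherwise.

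**Lemma 6.** The highest bid is at least $\ell$ in every round, and $\mathbb E(w^*-\ell)\lesssim1/H$.

*Proof.* Every arm bids at least $V_i^h$ in step 2, so the highest bid is at least $\ell_0$.

Suppose that $\mathcal E$ holds and that all bids in some round are below $\ell_1$. Let $j\in I_m$ be a sentinel that is not near and has been pulled $n$ times. Then $w_j+\bar Z_j^g\le\ell_1-4d_j$, and so
$$S_j(n)+500g<n\sigma(\ell_1),\qquad S_j(n)-g\le n\sigma(\ell_1-4d_j).$$
By (1),
$$\frac{\sigma(\ell_1-3d_j)-\sigma(\ell_1-4d_j)}{\sigma(\ell_1)-\sigma(\ell_1-4d_j)}\ge\frac{e^{-4}}4>\frac2{501}.$$
Averaging the two bounds on $S_j(n)$ with weights $2/501$ and $499/501$ thus gives $S_j(n)+g\le n\sigma(\ell_1-3d_j)$. So the score of $j$ is at most $\ell_1$. Fewer than $r$ arms are near, and hence $Q_m\le\ell_1$.

Now take the arm that attains the maximum in $\ell_1$. If it is an ordinary arm of $I_m$, its value in step 3 is at least $\ell_1\ge Q_m$, so it makes that bid. Otherwise its bid in step 2 is at least $\ell_1$. This contradiction proves the first claim.

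Given $m$ and $w$, the variable $\bar Z_j^g$ is stochastically dominated by an exponential variable of rate $g$. By Lemma 4(a) and (5), an arm $j\in I_m$ is near with conditional probability at most
$$\frac{p_je^{5\kappa_jd_j}}{1-\kappa_j/g}\le2k^{1/4}p_j$$
given $m$. By (4), the expected number of near arms is at most $4k^{3/8}$. Markov's inequality and Lemma 5 give
$$\mathbb P(\mathcal E^c)\lesssim k^{-1/8}+q^{-2}\lesssim q^{-2}.$$
Lemma 1(a), applied to the best arm, gives $\mathbb E(w^*-\ell_0)^2\le2/h^2$. By Lemma 5 and Cauchy–Schwarz,
$$\mathbb E(w^*-\ell)\lesssim\int_0^1\min\{1,(Hy)^{-4}\}\,dy+\frac1{hq}\lesssim\frac1H.\qquad∎$$

**Lemma 7.** The expected total cost at level $\ell$ is $\lesssim Kh$.

*Proof.* An arm $i$ has a positive cost only if $w_i<\ell$. In that case $\ell$ equals one of the two maxima $\ell_0,\ell_1$ computed with arm $i$ omitted. Given $m$ and $w$, these two maxima are independent of the rewards of arm $i$. We may therefore apply Lemma 1(b,c) to each of them and add the results, at the price of a factor of two.

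By Lemma 6, a sentinel has $N_i\le\tau_i^{500g}(\ell)$, so its expected cost is at most $2(500g+1)$. Every other arm has $N_i\le\tau_i^H(\ell)$ and expected cost at most $2(H+1)$. These bounds hold conditionally on $m$, $w$, the set of sentinels and the rewards of all other arms.

Most ordinary arms satisfy a better bound. Call a sentinel $j$ *reliable* if $Z_j^g\le d_0$. For each component $m'$, list $I_{m'}$ in decreasing order of $w_j+2d_j^{m'}$. Mark all arms up to the $r$th reliable sentinel, or the whole list if there are fewer than $r$.

Given $w$, each listed arm is a reliable sentinel independently, with probability at least $\varphi(1-e^{-\Lambda})\ge\varphi/2$. The expected number of marked arms, over all components, is therefore at most $2Mr/\varphi\le4Kk^{-3/8}$. Whether an ordinary arm is marked does not depend on its own rewards.

Let $i$ be an unmarked ordinary arm with $w_i<\ell$. If $i\in I_{m'}$, then $r$ reliable sentinels precede it in that list, so $Q_{m'}\ge w_i+2d_i^{m'}$ in every round. If $i$ wins a round with its bid for $m'$, it follows that
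$$V_i^h\ge\max\{\ell-d_i^{m'},\ w_i+d_i^{m'}\}\ge\ell-\min\{1,(\ell-w_i)/2\}.$$
The final bound also holds if $i$ wins with its bid from step 2. By Lemma 1(c), its expected cost is at most $8(h+1)$.

There are at most $2\varphi K$ anchors, and at most $\varphi K$ sentinels on average. Since $H\le\Lambda h$ and $g\le\Lambda^2h$, the expected total cost is
$$\lesssim Kh\,\big(1+k^{-3/8}\Lambda+k^{-1/8}\Lambda^2\big)\lesssim Kh.\qquad∎$$

*Proof of the upper bound in Theorem 1.* By (1), (2) and Lemmas 6 and 7, Algorithm 1 satisfies
$$L(\pi,\beta)\lesssim\frac TH+Kh\lesssim\sqrt{\frac{KT}\Lambda}+K\log\frac TK.\qquad∎$$

## 6 Best responses to worst-case priors

This section concerns the discounted problem. For a stopping time $\tau\ge1$ of the rewards of one arm, possibly infinite, let $u_\tau(\theta)=\mathbb E_\theta\sum_{t=1}^\tau\gamma^{t-1}\in[1,T]$. The *Gittins index* of a belief $\mu$ about that arm is
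$$\Gamma(\mu)=\sup_\tau\frac{\int\theta u_\tau\,d\mu}{\int u_\tau\,d\mu}.$$
Directly from the definition, for every $x$,
$$\int\theta\,d\mu\le\Gamma(\mu)\le x+T\int(\theta-x)^+d\mu.\tag{6}$$
A *Gittins policy* always pulls an arm whose posterior has the largest index. Ties may be broken in any randomised, history-dependent way. For a product prior these policies are Bayes-optimal (Gittins, 1979).

For fixed $K$, Theorem 1 shows that the worst-case Beta products have $L^*$ of order $\sqrt T$. The next result covers every Beta product within a constant factor of that.

**Theorem 2.** Fix $K\ge2$ and $c>0$. There are $\delta,C>0$ such that, for all sufficiently large $T$:

- (a) If $\beta\in\mathcal B_{\rm Beta}$ and $L^*(\beta)\ge c\sqrt T$, then every Gittins policy for $\beta$ has $\sup_\theta R(\pi,\theta)\ge\delta T$.
- (b) Every Gittins policy for the uniform prior has $\sup_\theta R(\pi,\theta)\le CT^{9/10}\log T$.

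We prove (a) here. The proof of (b), whose exponent we have not optimised, is in Appendix A.

*Proof of (a).* Assume $c\le1$ and put $\eta=c^2/(80K)$.

*Step 1: every prior mean is at most $1-5\eta$.* Otherwise $\mathbb E(1-\theta^*)\le5\eta$. Lemma 2 with $h=1+\sqrt{5\eta T/K}$ then gives $L^*(\beta)\le c\sqrt T/2+2K$, a contradiction for large $T$.

*Step 2: at least two arms have $a_i+b_i\ge\sqrt T$.* Suppose not. Under $\mathrm{Beta}(a,b)$, the log-density of the log-odds has second derivative at least $-(a+b)/4$. Expanding around the mode shows that the density is at most $\sqrt{(a+b)/(8\pi)}$. So every pair of arms contains one whose density is at most $T^{1/4}$.

Take $d=T^{-1/3}$, $h=T^{1/3}\log T$ and $H=T^{13/24}$, and always pull an arm maximising $\min\{V_i^H,V_i^h+d\}$. Let $Z=\max\{Z_j^H,Z_j^h-d\}$ for the best arm $j$. The largest index is always at least $\ell=w^*-Z$. By Lemma 1(a), $\mathbb EZ\le2/H$ and $\mathbb P(Z>d)\le2/T$.

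Condition on $w$ and $Z$. By Lemma 1(b,c), a suboptimal arm has expected cost at most $4(h+1)$ if $w_i\le\ell-2d$, and at most $H+1$ otherwise. The second case requires that $Z>d$ or that two log-odds lie within $3d$ of each other. This has probability $O(K^2T^{-1/12})$. By (2), $L^*(\beta)=O(K^3T^{11/24})$, again a contradiction.

*Step 3: good rewards keep the index of such an arm above its initial value.* Let $\mu=\mathrm{Beta}(a,b)$ have $n=a+b\ge\sqrt T$ and mean at most $1-5\eta$. For $\theta\ge1-4\eta$ and large $T$, its log-density has derivative
$$\frac{a-1-(n-2)\theta}{\theta(1-\theta)}\le-2\eta n .$$
With $\xi=e^{-\eta^2\sqrt T}$, it follows that
$$\mu(\theta>x+\eta/2)\le\xi\,\mu(\theta>x)\qquad\text{for all }x\ge1-4\eta.\tag{7}$$
By (6) and (7), $\lambda:=\Gamma(\mu)\le1-\frac72\eta+T\xi\le1-3\eta$.

Suppose that the arm has shown $s$ successes and $f$ failures, with $s+f\ge1$ and $f\le\eta(s+f)$. The posterior is proportional to $\chi\,d\mu$, where
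$$\chi(\theta)=\frac{\theta^s(1-\theta)^f}{\lambda^s(1-\lambda)^f}.$$
On $(0,1-\eta]$ we have $(\log\chi)'\ge4(1-\eta-\theta)$. So $(\theta-\lambda)(\chi-1)$ is nonnegative there, and it is at least $4\eta^3$ on $[1-2\eta,1-\eta]$. On $(1-\eta,1]$ it is at least $-1$. By (7), every $\tau$ satisfies
$$\int(\theta-\lambda)(\chi-1)u_\tau\,d\mu\ge\mu(\theta>1-2\eta)\big(4\eta^3(1-\xi)-T\xi\big).$$
For large $T$ the right side is positive, and it does not depend on $\tau$. Since $\sup_\tau\int(\theta-\lambda)u_\tau\,d\mu=0$, some $\tau$ has $\int(\theta-\lambda)\chi u_\tau\,d\mu>0$. The posterior index is therefore strictly greater than $\lambda$.

*Step 4: the policy can be trapped.* Take two arms $i,j$ from Step 2, and give all other arms mean zero. Until one of the two is pulled, the history does not depend on their means. We can thus label them so that, with probability at least $1/2$, either $i$ is pulled before $j$ or neither is ever pulled. Set $\theta_i=1-\eta/2$ and $\theta_j=1$.

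The successive failure frequencies of arm $i$ form a nonnegative reverse martingale of mean $\eta/2$. By Doob's inequality, they never exceed $\eta$ with probability at least $1/2$. This event is independent of the previous one.

When both occur, arm $j$ is never pulled. Indeed, if $i$ is pulled first, its initial index is at least that of $j$, and by Step 3 its later indices are strictly larger. Hence $R(\pi,\theta)\ge\eta T/8$. ∎

**Remark 2.** The experiments of Buening et al. suggest a symmetric worst-case Beta product whose parameters grow with $K$. Theorem 1 confirms that identical marginals suffice up to a constant factor. The growth in $K$, however, cannot persist.

A $\mathrm{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $1/(4(a+b+1))$ (Marchal and Arbel, 2017). With identical marginals, always pulling one arm thus gives $L^*\lesssim T\sqrt{\log K/(a+b)}$. By Theorem 1, a nearly worst-case prior of this form has $a+b\lesssim(T/K)\log^2K$. For $K=\lceil T^{3/4}\rceil$ and large $T$, this is less than the $\sqrt T$ that Step 2 requires for $K=2$.

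## 7 Discussion and Conclusion

**Related work.** The question studied here comes from Buening et al. (2023). For unrestricted priors, Lattimore and Szepesvári (2019) prove that the worst-case Bayesian regret equals the minimax regret in finite-action partial monitoring. Bubeck and Liu (2013) show that Thompson sampling has Bayesian regret $O(\sqrt{KT})$ under every prior, and that this is tight for some prior.

Lai (1987) and Atsidakou et al. (2023) obtain bounds of order $\log^2T$ with prior-dependent constants. Zhu, Duchi and Van Roy (2026) treat Gaussian and strongly log-concave priors in linear bandits, up to logarithmic factors. We know of no earlier improvement on $\sqrt{KT}$ that is uniform over Beta products, or over dependent log-concave priors and their mixtures. Mixtures of conjugate priors can approximate arbitrary priors (Dalal and Hall, 1983), and Corollary 1 quantifies how many components a hard prior needs.

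Several of our tools are borrowed. The index $V^h$ is a regularised greedy index, of the kind that Zhou, Li and Wang (2026) analyse through score minima and boundary crossings. The level in (2) follows the analysis of MOSS (Audibert and Bubeck, 2009) and the prevailing charge of Weber (1992). The choice of anchors is a sampling argument in the style of Clarkson and Shor (1989). Bayati et al. (2020) use subsampling in many-armed Bayesian bandits.

Gittins policies are known to settle on an inferior arm with positive probability at a fixed discount factor (Rothschild, 1974; Brezzi and Lai, 2000). For Gaussian rewards, Lattimore (2016) proves near-optimal regret for a finite-horizon Gittins strategy with a flat prior, and notes that a misspecified prior can hurt in finite time. Theorem 2 shows that maximising the Bayesian regret over Beta products necessarily selects a harmful prior.

**Conclusion.** For Bernoulli bandits with many arms and long horizons, the minimax theorem fails over conjugate priors by an unbounded factor. Neither log-concave dependence nor a sublinear number of mixture components repairs it. With a fixed number of arms and a discount factor near one, the Gittins response to the hardest Beta product is also less robust than the response to the uniform prior. These results concern the maximin prior and its best response. By Fact 1, minimising the worst-case Bayesian regret over policies still targets the true minimax regret.

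## A Omitted proofs

*Proof of Theorem 2(b).* We first show that, for a Beta belief $\mu$ and $\lambda\in(0,1)$,
$$\int(\theta-\lambda)^+d\mu>\frac3{\sqrt T}\quad\Longrightarrow\quad\Gamma(\mu)>\lambda.\tag{8}$$
Take $h=\sqrt T$ and $\tau=\tau^h(\sigma^{-1}(\lambda))$. For $\theta>\lambda$, Lemma 1(a) and (1) give $u_\tau(\theta)\ge T(1-e^{-4h(\theta-\lambda)})$. For $\theta<\lambda$, Lemma 1(b) gives $(\lambda-\theta)u_\tau(\theta)\le h+1$. Hence
$$\int(\theta-\lambda)u_\tau\,d\mu\ge T\int(\theta-\lambda)^+d\mu-\frac T{4h}-h-1>0,$$
which proves (8).

Now fix the true means and a best arm $j$. Put $\varepsilon=T^{-1/10}$ and $N=\lceil\varepsilon^{-2}\log T\rceil$. We may assume $\theta^*>2\varepsilon$, since otherwise the regret is at most $2\varepsilon T$. Let $F_n$ be the distribution function of $\mathrm{Bin}(n,\theta^*)$. Consider the event that

1. $|S_i(n)/n-\theta_i|\le\varepsilon$ for all $i$ and all $n\ge N$, and
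2. $F_n(S_j(n))\ge4\varepsilon^3$ for all $n<N$.

By Hoeffding's inequality and a union bound, the first condition fails with probability $O(K/T)$. The second fails with probability at most $4N\varepsilon^3=O(\varepsilon\log T)$. Suppose that both hold.

After $n$ pulls with $S$ successes, the posterior mass above $x\in(0,1)$ is $\mathbb P(\mathrm{Bin}(n+1,x)\le S)$. For arm $j$, $n<N$ and $x=\theta^*-\varepsilon$, this is at least $(1-x)F_n(S)\ge4\varepsilon^4$. Since $4\varepsilon^5>3/\sqrt T$, (8) shows that the index of arm $j$ exceeds $\theta^*-2\varepsilon$. For $n\ge N$, its index is at least the posterior mean, which is at least $\theta^*-2\varepsilon$.

For any arm $i$ with $n\ge N$ pulls, Hoeffding's inequality bounds the posterior mass above $\theta_i+3\varepsilon$ by $e^{-8n\varepsilon^2}\le T^{-8}$. By (6), its index is at most $\theta_i+4\varepsilon$. An arm with $\theta^*-\theta_i>6\varepsilon$ is therefore pulled at most $N$ times. Including the failure event,
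$$R(\pi,\theta)\le6\varepsilon T+KN+O(K+\varepsilon T\log T)\le CT^{9/10}\log T.\qquad∎$$
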